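# A Short Proof and a Correction of the Local Maximum Test for Decision Making Queues

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the finite horizon problem for an operator with sigmoidal performance who serves a queue of tasks under a latency penalty. Srivastava, Carli, Bullo and Langbort state that a local maximum with a prescribed set of processed tasks exists if and only if one of two conditions holds. We treat both conditions by a single maximization over a shifted orthant. The first condition is sufficient apart from two equality cases, in each of which it can fail. The second is sufficient, under their assumption of a nonempty queue. The claimed converse is false. We replace it by an exact criterion for local maxima whose positive durations are nondecreasing, a class that contains every nonzero global maximum.

## I. Introduction

An operator who inspects a stream of camera feeds decides more accurately when given more time, but the waiting feeds lose value meanwhile. If accuracy is a sigmoidal function of time, the resulting allocation problem is not concave, and it may pay to skip some tasks. One therefore wants to know which sets of processed tasks can support a maximum.

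Allocation of a fixed budget among sigmoidal returns has been studied extensively. Bobtcheff et al. [3] examine how the optimum depends on the budget. Ağralı and Geunes [4] and Srivastava and Bullo [5] give approximation algorithms. Fravel et al. [6] treat identical antisymmetric returns. Srivastava, Carli, Bullo and Langbort [1] consider two static queues and a dynamic queue with arrivals, and develop the model further in [2].

Our subject is the main theorem of [1], Theorem 7, on which its algorithm for the dynamic queue rests. Its proof orders the durations, reduces the stationarity equations to one scalar equation, examines the Hessian, and locates a root. The resulting critical point is checked only against a necessary condition for a maximum. We know of no other proof. All comparisons refer to the arXiv text of [1]; we have not checked the formulation in [2].

We start from a maximum instead. We maximize the objective subject to every processed task receiving at least $s$ units of time, and show that this constraint is inactive. The existence proof solves no equation and uses no convexity.

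The theorem cannot be proved exactly as printed, because parts of it are false. For a sigmoidal performance function and a nonempty queue, our contributions are:

1. We prove both sufficiency statements of [1, Theorem 7], except for two equality cases of the first. The proof also shows that the strict form of the test may be applied at any point, not only at the two points used in [1].
2. We give counterexamples to both equality cases and to the necessity statement.
3. We prove a necessary and sufficient condition for a local maximum whose positive durations are nondecreasing.

Section II fixes the assumptions and Section III the objective. Section IV contains the proofs, Section V the counterexamples, and Section VI the conclusions.

## II. Preliminaries

### A. Sigmoidal functions

A $C^2$ function $f:[0,\infty)\to[0,1]$ is *sigmoidal*, with inflection point $t_{\inf}\ge0$, if

- $f'$ is nonnegative and nondecreasing on $[0,t_{\inf}]$;
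- $f'$ is strictly decreasing on $[t_{\inf},\infty)$;
- $f'$ and $f''$ tend to zero at infinity.

This makes precise the unimodal derivative assumed in [1].

### B. Inverse of the derivative

For $y\in\mathbb R$, let
$$g(y)=\sup\big(\{t_{\inf}\}\cup\{t\ge0\mid f'(t)\ge y\}\big).$$
On $(0,f'(t_{\inf})]$, this is the inverse of the decreasing branch of $f'$, called $f'_{\rm inv}$ in [1]. It equals $t_{\inf}$ for larger $y$, and $+\infty$ for $y\le0$. The function $g$ is nonincreasing, is continuous on $(0,\infty)$, and tends to $+\infty$ as $y\downarrow0$. The definition and the continuity of $f'$ give
$$f'(t)\ge y\ \Rightarrow\ t\le g(y),\qquad f'(t)>y\ \Rightarrow\ t<g(y).\tag{1}$$

## III. Problem setup

Tasks arrive at rate $\lambda>0$, and each pending task costs $c>0$ per unit time. The operator spends time $t_\ell\ge0$ on task $\ell\in\{1,\dots,N\}$ and earns $f(t_\ell)$. As in [1], the queue is assumed to stay nonempty. If its initial length is $n_1$, its expected length at stage $\ell$ is
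$$\mathbb E[n_\ell]=n_1-\ell+1+\lambda\sum_{j<\ell}t_j.$$
The benefit of that stage is $f(t_\ell)-c\,\mathbb E[n_\ell]t_\ell-c\lambda t_\ell^2/2$. The problem is to maximize, over $[0,\infty)^N$, the average benefit
$$J(\mathbf t)=\frac1N\Big[\sum_{\ell=1}^N\big(f(t_\ell)-c(n_1-\ell+1)t_\ell\big)-\frac{c\lambda}2\Big(\sum_{\ell=1}^Nt_\ell\Big)^2\Big].\tag{2}$$
The expanded formula for $J$ in [1] has a misprint in its quadratic terms. Expression (2) agrees with problem (16) of that paper, and with the gradient and Hessian used in its proofs.

## IV. Dynamic queue with latency penalty

### A. Problem description

Fix a nonempty set of processed tasks $\mathcal T=\{\eta_1<\dots<\eta_m\}$, and give zero time to all other tasks. Write
$$x_k=t_{\eta_k},\quad S(x)=\sum_{k=1}^m x_k,\quad \kappa=c\lambda,\quad a=c(n_1-\eta_1+1),\quad d_k=c(\eta_k-\eta_1).$$
Then $0=d_1<\dots<d_m$. Also $a=c\,\mathbb E[n_{\eta_1}]>0$, since the queue is nonempty. Up to an additive constant, $NJ$ equals
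$$F(x)=\sum_{k=1}^m\big(f(x_k)+d_kx_k\big)-aS(x)-\frac\kappa2S(x)^2,$$
and
$$\partial_kF(x)=f'(x_k)+d_k-a-\kappa S(x).\tag{3}$$

A *local maximum point consistent with $\mathcal T$* is a local maximum point of $F$ in $(0,\infty)^m$. Thus the skipped tasks are held at zero, as in the proofs of [1]; see also Example 7. We call $x$ *ordered* if $x_1\le\dots\le x_m$.

The *effective penalty rate* of [1] is
$$\mathcal P(t)=a+\kappa\Big(t+\sum_{k=2}^m g\big(f'(t)-d_k\big)\Big).$$
For $m\ge2$, it is finite exactly when $f'(t)>d_m$, and it is $+\infty$ otherwise.

### B. Local maximum points

**Lemma 1 (Maximum over a shifted orthant).** *Let $s\ge0$. Then $F$ attains its maximum over $[s,\infty)^m$, and every maximizer $x$ is ordered. Suppose further that either*

*a) $f'(s)>\mathcal P(s)$, or*

*b) $f'(s)=\mathcal P(s)$, $m\ge2$ and $f''(s)\ge\kappa$.*

*Then $x_1>s$, so $x$ is an ordered local maximum point consistent with $\mathcal T$.*

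*Proof.* Since $f$ is bounded, $F(x)\to-\infty$ as $S(x)\to\infty$, so a maximizer $x$ exists. Exchanging $x_j$ and $x_k$ changes $F$ by $(d_k-d_j)(x_j-x_k)$, so $x$ is ordered.

Suppose $x_1=s$. Then $\partial_1F(x)\le0$, that is, $f'(s)\le a+\kappa S(x)$. For each $k\ge2$ we have
$$f'(x_k)\ge f'(s)-d_k.$$
This is trivial if $x_k=s$, and otherwise it follows from $\partial_kF(x)=0$. Hence $x_k\le g(f'(s)-d_k)$ by (1), and summing gives
$$f'(s)\le a+\kappa S(x)\le\mathcal P(s).\tag{4}$$
This contradicts a).

Under b), equality holds throughout (4). Thus $\partial_1F(x)=0$ and $x_2=g(f'(s)-d_2)$. By (1), $x_2>s$, so $\partial_2F(x)=0$. In the feasible direction $(1,-\varepsilon,0,\dots,0)$, the first derivative of $F$ vanishes, and the second is
$$f''(s)+\varepsilon^2f''(x_2)-\kappa(1-\varepsilon)^2\ \ge\ 2\kappa\varepsilon+\varepsilon^2\big(f''(x_2)-\kappa\big).$$
This is positive for small $\varepsilon>0$, contradicting maximality. ∎

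To state the conditions of [1], put $f''_{\max}=\sup f''$ and define

- $\tau_1=\min\{t\ge0\mid f'(t)=d_m\}$ if $f'(t_{\inf})\ge d_m$;
- $\delta_1=\min\{t\ge0\mid f''(t)=\kappa\}$ if $f''(0)\le\kappa\le f''_{\max}$;
- $\delta_2=\max\{t\ge0\mid f''(t)=\kappa\}$ if $\kappa\le f''_{\max}$.

Each is zero when its proviso fails, and $\min\emptyset=+\infty$. The two conditions are
$$f'(\delta_2)\ge\mathcal P(\delta_2),\tag{A}$$
$$f'(\tau_1)\le\mathcal P(\tau_1),\qquad f'(\delta_1)\ge\mathcal P(\delta_1),\qquad\delta_1\ge\tau_1.\tag{B}$$
Theorem 7 of [1] asserts that each of (A) and (B) yields a local maximum point consistent with $\mathcal T$, and that none exists if both fail. Here is the corrected theorem.

**Theorem 2 (Dynamic queue with latency penalty).** *Let $f$ be sigmoidal, and let $\mathcal T$ be a nonempty set of processed tasks with $a>0$.*

*i) Suppose (A) holds. If it holds with equality, suppose also that $m\ge2$ and $\kappa\le f''_{\max}$. Then an ordered local maximum point consistent with $\mathcal T$ exists.*

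*ii) If (B) holds, then such a point exists.*

*iii) If $f'<\mathcal P$ throughout $[0,t_{\inf}]$, then no such point exists, and no global maximizer of $J$ has $\mathcal T$ as its set of processed tasks.*

*Proof.* For the first statement, apply Lemma 1 with $s=\delta_2$. In the equality case, $f''(\delta_2)=\kappa$, so b) applies.

For the second, suppose first that $m\ge2$. Since $\mathcal P(\delta_1)$ is finite, $f'(\delta_1)>d_m=f'(\tau_1)$. Hence $\delta_1>\tau_1\ge0$, so $f''(\delta_1)=\kappa$, and Lemma 1 applies with $s=\delta_1$. For $m=1$, condition (B) cannot hold. Indeed, it would give $f'(\tau_1)=0$ with $\tau_1\le\delta_1$. Since $f''<\kappa$ on $[0,\delta_1)$, we would have $f'(\delta_1)\le\kappa\delta_1<\mathcal P(\delta_1)$.

For the third, let $x$ be an ordered local maximum point. For $k\ge2$, equation (3) gives $f'(x_k)=f'(x_1)-d_k<f'(x_1)$. Since $x_k\ge x_1$, this forces $x_k>t_{\inf}$. Therefore
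$$x_k=g\big(f'(x_1)-d_k\big)\quad(k\ge2),\qquad f'(x_1)=\mathcal P(x_1).\tag{5}$$
But $f'-\mathcal P$ is negative on $[0,t_{\inf}]$ and nonincreasing on $[t_{\inf},\infty)$, so it has no zero. Finally, a global maximizer with processed set $\mathcal T$ would be an ordered local maximum point, by Lemma 1 with $s=0$. ∎

The exchange step in Lemma 1 and the derivation of (5) follow [1, Lemma 6]. The scalar reduction in that lemma also relies on the durations being ordered. We make no nonexistence claim about unordered local maxima.

**Remark 3 (Notes on concavity).** Lemma 1 uses only (1) and the fact that $f$ is bounded and $C^2$. The convex and concave parts of $f$ play no role in it. □

### C. The borderline case

Lemma 1 and Theorem 2 decide existence unless the maximum of $f'-\mathcal P$ is exactly zero. The next result covers that case too, and is not needed for Theorem 2. Its proof is a standard envelope argument, in the manner of Danskin [7], written out in full.

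**Theorem 4 (Exact criterion).** *In the setting of Theorem 2, an ordered local maximum point consistent with $\mathcal T$ exists if and only if $f'\ge\mathcal P$ on some interval of positive length.*

*Proof.* The function
$$q(p)=\frac{p-a}\kappa-\sum_{k=2}^m g(p-d_k)$$
is a continuous increasing bijection from $(d_m,\infty)$ onto $\mathbb R$, and is $-\infty$ for $p\le d_m$. (For $m=1$, it is a bijection of $\mathbb R$.) Let $\pi$ be its inverse. Since $f'(t)-\mathcal P(t)=\kappa\big(q(f'(t))-t\big)$, the functions $f'-\mathcal P$ and $f'-\pi$ have the same sign.

For $t\ge0$, put
$$\gamma(t)=\big(t,\ g(\pi(t)-d_2),\dots,g(\pi(t)-d_m)\big),\qquad\varphi(t)=F(\gamma(t)).$$
The convex function $aS+\kappa S^2/2$ has slope $\pi(t)$ at $S(\gamma(t))$. For $k\ge2$, the point $\gamma_k(t)$ maximizes $f(u)-(\pi(t)-d_k)u$ over $u\ge t_{\inf}$. Hence, whenever $z_1\ge0$ and $z_2,\dots,z_m\ge t_{\inf}$,
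$$F(z)-\varphi(t)\le f(z_1)-f(t)-\pi(t)(z_1-t).\tag{6}$$
Taking $t=z_1$ gives $F(z)\le\varphi(z_1)$. Taking $z=\gamma(u)$, and then interchanging $t$ and $u$, gives
$$-\pi(u)(u-t)\le(\varphi-f)(u)-(\varphi-f)(t)\le-\pi(t)(u-t).$$
Thus $\varphi'=f'-\pi$.

Let $t>0$ be a local maximum point of $\varphi$. Then $\pi(t)=f'(t)$, so (1) gives $\gamma_k(t)>\max\{t,t_{\inf}\}$ for $k\ge2$, and $\gamma(t)$ is ordered. For $z$ near $\gamma(t)$ we have $F(z)\le\varphi(z_1)\le\varphi(t)$, so $\gamma(t)$ is a local maximum point of $F$. Conversely, an ordered local maximum point $x$ equals $\gamma(x_1)$ by (5). By continuity of $\gamma$, the point $x_1$ is then a local maximum point of $\varphi$.

Since $\varphi(t)\to-\infty$, it has a local maximum in $(0,\infty)$ exactly when it is not strictly decreasing. As $\varphi'$ is continuous, this happens exactly when $\varphi'\ge0$ on an interval of positive length. ∎

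## V. Numerical examples

Three examples show why the statement of [1] has to be amended and how it has to be read. Unless stated otherwise, all $N$ tasks are processed and $f(t)=1/(1+e^{5-t})$, the function used in the examples of [1]. It satisfies
$$f'=f(1-f),\qquad f''=f(1-f)(1-2f),\qquad 0.006<f''(0)<f'(0)<0.007.$$
The function $f''$ increases until $f=(3-\sqrt3)/6\approx0.21$, then decreases to zero at $t=5$, and is negative afterwards.

**Example 5 (The converse in [1] is false).** Take $N=2$, $n_1=10$, $c=10^{-4}$ and $\kappa=0.02475$. Then $f(\delta_2)=0.45$ and $f'(\delta_2)=0.2475=10\kappa$. For $t\le\delta_2$, the symmetry $f'(10-t)=f'(t)$ and (1) give $g(f'(t)-c)>10-t$. Hence
$$\mathcal P(t)>10\kappa\ge f'(t)\qquad(0\le t\le\delta_2),$$
and both (A) and (B) fail.

However, $f'(5)-c=0.51\cdot0.49$, so $g(f'(5)-c)=5+\ln(51/49)<5.041$. Therefore
$$\mathcal P(5)<0.001+0.02475\cdot10.041<0.2496<f'(5).$$
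By Lemma 1, an ordered local maximum point exists.

The converse also fails for one task, where the misprint in $J$ has no effect. Take $N=n_1=1$, $c=0.001$ and $\kappa=3/32$. Then $\delta_2=5-\ln3$ and $f'(\delta_2)=2\kappa<\mathcal P(\delta_2)$. The function $f'-\mathcal P$ increases on $[\delta_1,\delta_2]$, so it is negative at $\delta_1$ too, and both conditions fail. Yet $f'(0)>c=\mathcal P(0)$, so Lemma 1 applies. □

**Example 6 (Equality in (A) is not always enough).** For the case $m=1$, take $N=n_1=1$, $\kappa=0.02475$ and $c=f'(\delta_2)-\kappa\delta_2$. Then (A) holds with equality, and $c>5\kappa>f'(0)$. The derivative $F'(t)=f'(t)-c-\kappa t$ is negative at zero and decreases on $[0,\delta_1]$. It then increases to zero at $\delta_2$ and decreases afterwards. So $F$ is strictly decreasing and has no local maximum in $(0,\infty)$.

For the case $\kappa>f''_{\max}$, take $f(t)=1/(1+e^{-t})$, which has $t_{\inf}=0$. Let $N=n_1=2$, $c=1/16$ and $\kappa=1/(8\ln3)$. Then $\delta_2=0$, $g(3/16)=\ln3$ and $\mathcal P(0)=1/4=f'(0)$. The function $F$ is strictly concave, and its gradient vanishes at $(0,\ln3)$. It therefore has no local maximum in $(0,\infty)^2$. □

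**Example 7 (Skipped tasks must be held at zero).** Keep the last set of data, but let $\mathcal T=\{1\}$. Condition (A) holds strictly, since $1/4>1/8$. At any point $(t_1,0)$ with $t_1>0$, moving time from the first task to the second increases $NJ$ at the rate $f'(0)-f'(t_1)+c>0$. Thus (A) would not be sufficient if skipped tasks were allowed to vary. □

## VI. Conclusions

The existence statements for the dynamic decision making queue follow from one observation. If the reward rate exceeds the effective penalty rate at $s$, then a maximizer over $[s,\infty)^m$ lies in the interior. One directional second derivative handles the equality cases retained in Theorem 2. The other equality cases and the converse stated in [1] are false in general. For ordered allocations, the correct criterion is that $f'\ge\mathcal P$ on an interval of positive length.

Algorithm 2 of [1] discards a set of processed tasks when (A) and (B) both fail, so it can miss local maxima. Theorem 2 iii) gives a rule for discarding sets that never loses a global maximizer of $J$. We have not determined whether the original rule can lose one.
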